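\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\E}{\mathbb E_0}
\newcommand{\Fl}{\mathrm{Fl}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
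\newcommand{\cS}{\mathcal S}

\title{\bfseries Phase Retrieval in $\mathbb C^4$ Ties Exactly Nine Knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The intensities of a phase retrievable frame of $4M-4$ vectors in $\C^M$ embed $\CP^{M-1}$ in $\R^{4M-5}$. For $M\ge4$, this manifold has infinitely many isotopy classes of embeddings in that space. We ask which of them come from frames. In $\C^4$ exactly nine do, and we identify them. The extreme ones are obtained by perturbing twelve equilateral pentagons, and a residue identity excludes all further classes. In $\C^M$ the classes that occur form an arithmetic progression of length $16^{M-o(M)}$. This is the exponential rate of the B\'ezout bound given by the complex matrices of rank two. Consequently the set of phase retrievable frames of length $4M-4$, although open and dense, has at least $16^{M-o(M)}$ connected components, and there is an open set of frames of length $4M-5$ that confuse $16^{M-o(M)}$ pairs of orthogonal signals.

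\vspace{1em}
\noindent\textbf{Keywords:} phase retrieval; complex projective space; isotopy of embeddings; mapping degree; real algebraic geometry.
\end{abstract}

\section{Introduction}

\subsection{The knotting problem for phase retrieval}
We call a matrix $A=(a_1,\ldots,a_N)\in\C^{M\times N}$ a frame of length $N$, and write
\[
 \cF_A(x)=\bigl(|a_1^*x|^2,\ldots,|a_N^*x|^2\bigr),\qquad x\in\C^M .
\]
The frame is \emph{phase retrievable} if $\cF_A(x)$ determines $x$ up to a factor of modulus one. Let $\mathbf 1=(1,\ldots,1)$, and let $\E=\mathbf 1^\perp\subset\R^N$. A phase retrievable frame gives a smooth embedding
\begin{equation}\label{eq:G}
 G_A:\CP^{M-1}\longrightarrow\E\cong\R^{N-1},\qquad
 G_A([x])=\frac{\cF_A(x)}{\sum_j|a_j^*x|^2}-\frac1N\mathbf 1 .
\end{equation}

\begin{definition}
The \emph{knot} of a phase retrievable frame $A$ is the smooth isotopy class of $G_A$. We denote by $K(M)$ the number of knots of phase retrievable frames of length $4M-4$ in $\C^M$.
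\end{definition}

The length $4M-4$ is critical for this notion. Generic frames of this length are phase retrievable \cite{CEHV15}. At every greater length the phase retrievable frames form a connected set (see Lemma~\ref{lem:dim}), so they all have the same knot. We study the following problem.

\medskip
\textbf{Problem 1:} \textit{Can two phase retrievable frames of length $4M-4$ have different knots? If so, which knots occur, and how large is $K(M)$?}

\subsection{Motivation and related work}
The problem connects three lines of work.

The first is the use of differential topology in phase retrieval. Heinosaari, Mazzarella, and Wolf \cite{HMW13} derived lower bounds on the number of measurements from nonembedding theorems. Huang and Kim \cite{HK26} went further by studying the particular embedding \eqref{eq:G}. They showed that rank-one measurements give sections of its normal bundle over hyperplanes, and deduced that ten vectors never suffice in $\C^4$. In both papers the embedding is constructed in order to reach a contradiction. It is natural to ask how special these embeddings are when they do exist. Arbitrary embeddings $\CP^{M-1}\hookrightarrow\R^{4M-5}$ are described by classical results \cite{Haefliger,HH63}; for $M\ge4$ they fall into infinitely many isotopy classes. To our knowledge, the classes realized by frames have not been considered.

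The second is the geometry of the space of frames near the injectivity threshold. Conca, Edidin, Hering, and Vinzant \cite{CEHV15} showed that the frames of length $4M-4$ that fail phase retrieval lie in a hypersurface. At length $4M-5$, failure means that a linear section of the variety of complex matrices of rank at most two contains a Hermitian point. That variety has degree
\begin{equation}\label{eq:dM}
 d_M=\prod_{i=0}^{M-3}\frac{\binom{M+i}{2}}{\binom{2+i}{2}}=\frac1{2M-3}\binom{2M-3}{M-1}^2=16^{M-o(M)} ;
\end{equation}
see \cite[Example 19.10]{Harris}. Vinzant \cite{Vinzant15} and Kim \cite{Kim26} found frames, for $M=4$ and $M=6$ respectively, with no Hermitian point. Li \cite{Li26} proved that there is at least one on a nonempty open set of frames, and with probability tending to one for Gaussian frames. These results leave open how many pieces the hypersurface cuts out, and how many of the $d_M$ points can be Hermitian.

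The third is real algebraic knot theory. Viro's writhe of a real space curve \cite{Viro} is the degree of a linear projection of its secant variety \cite{AK}, and Mikhalkin and Orevkov \cite{MO19} classified the curves on which it is maximal. The invariant used below is a degree of the same kind. Okonek and Teleman \cite{OT} proved a wall-crossing formula for degrees of real projections, and showed that their values have no gaps when the projection is unrestricted. We adapt both facts to frames. Our main task is to find the extreme values, which wall crossing alone does not determine.

\subsection{Our contributions}
From now on $M\ge4$ and $N=4M-4$. Let $\Fl$ be the manifold of ordered pairs of orthogonal lines in $\C^M$. Its real dimension is $N-2$, as is that of the unit sphere $S(\E)$. For a phase retrievable frame $A$ of length $N$, put
\[
 \kappa(A)=\deg\Phi_A,\qquad
 \Phi_A:\Fl\to S(\E),\qquad
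 \Phi_A(\ell_1,\ell_2)=\frac{G_A(\ell_1)-G_A(\ell_2)}{\|G_A(\ell_1)-G_A(\ell_2)\|}.
\]
Our first result reduces Problem 1 to a single integer and shows that different knots occur in every dimension.

\begin{theorem}\label{thm:structure}
Two phase retrievable frames of length $4M-4$ have the same knot if and only if they have the same value of $\kappa$. There is an integer $w_M$ such that the values of $\kappa$ are exactly
\[
 -w_M,\ -w_M+2,\ \ldots,\ w_M-2,\ w_M .
\]
Thus $K(M)=w_M+1$. Moreover $\frac1{M-1}\binom{2M-4}{M-2}\le w_M\le d_M$.
\end{theorem}

Our two main results determine this integer exactly for $M=4$, and to exponential order in general.

\begin{theorem}\label{thm:nine}
Phase retrievable frames of twelve vectors in $\C^4$ have exactly nine knots, namely those with $\kappa\in\{0,\pm2,\pm4,\pm6,\pm8\}$.
\end{theorem}

\begin{theorem}\label{thm:sixteen}
There is an absolute constant $C$ such that, for all sufficiently large $M$,
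\[
 16^M\exp\Bigl(-C\,\frac{M\log\log M}{\log M}\Bigr)\le K(M)\le16^M .
\]
In particular, $K(M)^{1/M}\to16$.
\end{theorem}

These theorems have consequences that make no mention of knots. We say that a frame \emph{confuses} two lines if they contain nonzero vectors with the same intensities.

\begin{corollary}\label{cor:main}
The set of phase retrievable frames of length $4M-4$ has at least $w_M+1$ connected components. There is a nonempty open set of frames of length $4M-5$, each of which confuses at least $w_M$ unordered pairs of orthogonal lines. Here $w_4=8$ and $w_M=16^{M-o(M)}$.
\end{corollary}

\begin{proof}
The first statement holds because $\kappa$ is locally constant. For the second, we use the notation of Section~\ref{sec:notation}. By Lemma~\ref{lem:dim}(c), there is a nonempty open set of frames $A$ with $\kappa(A)=w_M$ whose first $N-1$ vectors form a spanning frame $A'$ such that $\ker\cA_{A'}\cap T_X=\R X$ for all $X\in\cC\cap\ker\cA_{A'}$. Then $(0,\ldots,0,1)$ is a regular value of $\cA_A|_{\cC}$ outside $\cA_A(\cR_1)$. By Lemma~\ref{lem:degree} it has at least $w_M$ preimages. Each is of the form $xx^*-yy^*$ with $x\perp y$ and $\cF_{A'}(x)=\cF_{A'}(y)$. Different preimages give different pairs of lines, since otherwise $\ker\cA_{A'}$ would contain a matrix of rank one.
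\end{proof}

\subsection{Organization}
Section 2 fixes notation and recalls the classification of embeddings. The three theorems are proved in Section 3. Section 4 lists what remains open.

\section{Preliminaries}

\subsection{Notation and conventions}\label{sec:notation}
Let $\Herm(M)$ be the real vector space of Hermitian $M\times M$ matrices, and let $\cR_k$ be its subset of matrices of rank at most $k$. Let $\cC\subset\cR_2$ consist of the matrices with one positive and one negative eigenvalue. It is a manifold of dimension $N$ with closure $\cC\cup\cR_1$, and its tangent space at $X$ is
\[
 T_X=\{Y\in\Herm(M):z^*Yz=0\text{ for all }z\in\ker X\}.
\]
For a frame $A$ of any length, put $\cA_A(X)=(a_j^*Xa_j)_j$. A linear map $L$ on $\Herm(M)$ is \emph{admissible} if $\ker L\cap\cR_2=\{0\}$. By \cite[Lemma 9]{BCMN14}, $A$ is phase retrievable if and only if $\cA_A$ is admissible.

We orient $\Fl$ as a complex flag manifold. With $W=(\ell_1+\ell_2)^\perp$, its tangent space is
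\[
 \operatorname{Hom}(\ell_1,\ell_2)\oplus\operatorname{Hom}(\ell_1,W)\oplus\operatorname{Hom}(\ell_2,W).
\]
Exchanging $\ell_1$ and $\ell_2$ acts conjugate-linearly on the first summand and exchanges the other two, so it reverses orientation. The spectral decomposition $X=suu^*-tvv^*$ identifies $\cC$ with $\Fl\times\R_{>0}^2$, so $\cC$ is connected and oriented. The map $X\mapsto-X$ exchanges the two lines and also $s$ and $t$, and therefore preserves orientation. Since $N$ is even, it follows that
\begin{equation}\label{eq:orient}
 T_{cX}=T_X\quad\text{as oriented vector spaces, for all }c\in\R\setminus\{0\}.
\end{equation}

\subsection{Basic differential topology: isotopy of embeddings}
Let $A$ be phase retrievable and let $S=\sum_ja_ja_j^*$, which is positive definite. The map $G_A$ is injective. If $x^*Sx=1$ and $x^*Sz=0$, its derivative at $[x]$ in the direction $z$ is $\cA_A(xz^*+zx^*)$, which is nonzero for $z\ne0$. Hence $G_A$ is an embedding, as in \cite{HK26}.

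An embedding $G$ of a closed $d$-manifold $P$ in $\R^m$ gives a map
\[
 \{(p,q)\in P\times P:p\ne q\}\to S^{m-1},\qquad (p,q)\mapsto\frac{G(p)-G(q)}{\|G(p)-G(q)\|},
\]
which is equivariant for the exchange of $p,q$ and the antipodal map. Haefliger's theorem \cite{Haefliger} states that, if $2m>3(d+1)$, this gives a bijection from smooth isotopy classes to equivariant homotopy classes. It was applied to complex projective spaces by Yasui \cite{Yasui}. We need the following standard consequence.

\begin{proposition}\label{prop:complete}
The embeddings $G_A$ and $G_{A'}$ are isotopic if and only if $\kappa(A)=\kappa(A')$.
\end{proposition}

\begin{proof}
For $d=2M-2$ and $m=4M-5$, Haefliger's inequality says that $M\ge4$. Two distinct points of $\CP^{M-1}$ lie on a unique projective line, which is a round sphere. Moving them apart symmetrically until they are antipodal gives an equivariant deformation retraction onto $\Fl$. It remains to compare two equivariant maps $\Fl\to S^{N-2}$. Both involutions reverse orientation. Hence the only obstruction to an equivariant homotopy lies in the top cohomology of $\Fl/\Z_2$ with coefficients in its orientation system. This group is $\Z$ and injects into $H^{N-2}(\Fl;\Z)$, where the obstruction becomes the difference of the degrees; see \cite[Chapter II, \S4]{tomDieck}.
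\end{proof}

\section{Proof of the main results}

\subsection{Overview of the proof}
We first express $\kappa$ as a signed count of matrices in $\cC$ and describe its jumps. Large values of $\kappa$ arise when many jumps have the same sign. In $\C^4$ we use a frame with ten ambiguities, nine of whose signs can be prescribed. The matching upper bound comes from a six-dimensional isotropic subspace of a Hermitian form of rank twenty.

For large $M$ we build a small polynomial system with nearly as many real solutions as the B\'ezout bound allows. We place many copies of it in one frame, at widely separated scales. Solutions that differ by a permutation of the copies have the same sign, and the last vector of the frame is used to select one such orbit.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:degree}
Let $L:\Herm(M)\to\R^N$ be admissible, and let $y\notin L(\cR_1)$ be a regular value of $L|_\cC$. Then
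\[
 \deg L:=\sum_{X\in\cC,\ LX=y}\sign\det(L|_{T_X})
\]
is independent of $y$ and locally constant in $L$, and $|\deg L|\le d_M$. With a suitable fixed orientation of $\E$, we have $\deg\cA_A=\kappa(A)$.
\end{lemma}

\begin{proof}
There is $c>0$ such that
\begin{equation}\label{eq:proper}
 \|L'X\|\ge c\|X\|\qquad\text{for all }X\in\cR_2\text{ and all }L'\text{ near }L.
\end{equation}
Thus admissibility is an open condition, and $L|_\cC$ is proper over $\R^N\setminus L(\cR_1)$. This set is connected, because $L(\cR_1)$ is closed and semialgebraic of dimension at most $2M-1\le N-2$. So the degree is well defined. It is locally constant by \eqref{eq:proper} and homotopy invariance. Each $X$ in the sum is an isolated point of a linear section of the complex rank-two variety, so there are at most $d_M$ terms.

For $L=\cA_A$, use the coordinates $X=s\,uu^*/(u^*Su)-t\,vv^*/(v^*Sv)$ on $\cC$, where $u\perp v$. Then
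\[
 \cA_A(X)=sG_A([u])-tG_A([v])+(s-t)\mathbf 1/N .
\]
The component along $\mathbf 1$ is proportional to $s-t$, and on $\{s=t\}$ the map is $s(G_A([u])-G_A([v]))$. A unit vector $y\in\E$ is not in $\cA_A(\cR_1)$. Its preimages under $\cA_A|_\cC$ and under $\Phi_A$ therefore correspond, and their signs agree up to a factor depending only on the orientation conventions.
\end{proof}

An \emph{ambiguity} of $L$ is a line $\R X\subset\ker L\cap\cR_2$. It is \emph{simple} if $X\in\cC$ and $\ker L\cap T_X=\R X$. The next lemma is the form of the wall-crossing formula of \cite{OT} that we need.

\begin{lemma}\label{lem:wall}
Suppose that the ambiguities of $L_0:\Herm(M)\to\R^N$ are $\R X_1,\ldots,\R X_k$, and that all are simple. There are an integer $c$ and smooth functions $f_1,\ldots,f_k$ vanishing at $L_0$ with the following property. A map $L$ near $L_0$ is admissible if and only if all $f_i(L)$ are nonzero, and then
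\[
 \deg L=c+\sum_{i=1}^k\sign f_i(L).
\]
Moreover, with determinants taken in a positive basis of $T_{X_i}$,
\[
 df_i|_{L_0}(\dot L)=\frac{d}{ds}\Big|_{s=0}\det\bigl((L_0+s\dot L)|_{T_{X_i}}\bigr)=\lambda_i(\dot LX_i),
\]
where $\lambda_i$ is a linear functional on $\R^N$ with kernel $L_0(T_{X_i})$.
\end{lemma}

\begin{proof}
Take a positive basis $X_i,Y_2,\ldots,Y_N$ of $T_{X_i}$ and put $\lambda_i(z)=\det(z,L_0Y_2,\ldots,L_0Y_N)$. This gives the last equality. Choose a regular value $y$ of $L_0$ on $\cR_2\setminus\cR_1$ with $y\notin L_0(\cR_1)$ and $\lambda_i(y)\neq0$ for all $i$.

Consider the condition $LX\in\R y$ on the compact projectivization of $\cR_2$. For $L=L_0$, its solutions are the $[X_i]$ and the $[X]$ with $L_0X=y$. All have rank two and are nondegenerate. Hence they are finite in number, they move smoothly with $L$, and no others appear for $L$ near $L_0$. Those of the second kind contribute a constant $c$ to the degree.

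For those of the first kind, choose smooth representatives $X_i(L)$ with $X_i(L_0)=X_i$, and define $f_i$ by
\[
 LX_i(L)=f_i(L)\,y/\lambda_i(y).
\]
The criterion for admissibility follows. If $f_i(L)\ne0$, exactly one multiple of $X_i(L)$ is mapped to $y$. By \eqref{eq:orient}, its sign is that of $\det(L|_{T_{X_i(L)}})=f_i(L)(1+o(1))$. Differentiating the displayed equation and applying $\lambda_i$ gives the formula for $df_i$.
\end{proof}

\begin{lemma}\label{lem:dim}
Let $n\ge N-1$ and $e=n-N+1$. The sets of $A\in\C^{M\times n}$ for which $\ker\cA_A$ contains
\begin{enumerate}[label=(\alph*),nosep]
\item an element of $\cC$,
\item two linearly independent elements of $\cC$,
\item linearly independent elements $X\in\cC$ and $Y\in T_X$,
\end{enumerate}
are semialgebraic of real codimension at least $e$, $2e$, and $2e+1$, respectively. In particular, the phase retrievable frames are dense if $n\ge N$, and form a connected set if $n>N$.
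\end{lemma}

\begin{proof}
For $X\in\cC$, the real quadratic form $a\mapsto a^*Xa$ has rank four and is irreducible. Its zero set has codimension one. If $Y\notin\R X$, its common zero set with $a^*Ya$ has codimension at least two. These conditions apply to each of the $n$ vectors separately. The line $\R X$ depends on $N-1$ parameters. The plane $\R X+\R Y$ depends on at most $2N-2$ parameters in (b), and at most $2N-3$ in (c). This gives the codimensions.

Frames that do not span have codimension $2(n-M+1)\ge2$. For a spanning frame, $\ker\cA_A$ contains no nonzero semidefinite matrix. The last statement therefore follows from (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}
The first statement is Proposition~\ref{prop:complete}. Remove from $\C^{M\times N}$ the closure of the set of frames that do not span or that satisfy (b) or (c) of Lemma~\ref{lem:dim}. This set has codimension at least two, so its complement is connected. Each frame in the complement has at most one ambiguity, and that ambiguity is simple. By Lemma~\ref{lem:wall}, it has a neighborhood in which any two values of $\kappa$ differ by $0$ or $2$.

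Since phase retrievable frames are dense, any two values of $\kappa$ are joined by a sequence of values with steps $\pm2$. Exchanging two vectors changes the sign of $\kappa$, and $|\kappa|\le d_M$. This proves everything except the lower bound on $w_M$, which comes from the following example.

Put $n=M-1$, and identify $x\in\C^M$ with the polynomial $p(z)=\sum_{k=0}^nx_kz^k$. Sampling on two intersecting circles was used by Bodmann and Hammen \cite{BH15}. We use concentric circles, for which uniqueness is also known \cite{Perez,CP24}.

\begin{proposition}
Let $A$ evaluate $p$ at the $2n+1$ solutions of $z^{2n+1}=1$ and the $2n-1$ solutions of $(z/2)^{2n-1}=1$. Then $A$ is phase retrievable, and $|\kappa(A)|$ is the Catalan number $\frac1n\binom{2n-2}{n-1}$.
\end{proposition}

\begin{proof}
On the circle $|z|=r$, the function $\sum X_{kl}z^k\bar z^l$ has Fourier coefficients $c_m(r)=\sum_lX_{l+m,l}r^{2l+m}$, $0\le m\le n$. The first set of samples determines all $c_m(1)$, and hence $c_n(2)=2^nc_n(1)$. The second set then determines the remaining $c_m(2)$. Thus two nonzero polynomials $p,q$ with the same intensities have equal moduli on both circles. Reflection in the two circles shows that $f=p/q$ satisfies $f(4z)=f(z)$, so $f$ is constant. Hence $A$ is phase retrievable.

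The numbers $c_0(1),\ldots,c_n(1),c_0(2),\ldots,c_{n-1}(2)$ are linear coordinates on $\R^N$. The circle action $x_k\mapsto e^{ik\theta}x_k$ multiplies $c_m$ by $e^{im\theta}$. It preserves the total intensity $(2n+1)c_0(1)+(2n-1)c_0(2)$. Thus $\E=\R\oplus W$, where $W$ has weights $1,1,2,2,\ldots,n-1,n-1,n$, and $\Phi_A$ is equivariant as a map to the sphere of rays.

The fixed points in $\Fl$ are the pairs $(\C z^i,\C z^j)$ with $i\neq j$. The share of the intensity of $z^i$ on the outer circle increases with $i$. So the pairs with $i>j$ are mapped to one pole of the sphere, and the others to the opposite pole. The product of the tangent weights at such a pair is
\[
 \prod_{k\ne i}(k-i)\prod_{k\ne i,j}(k-j)=\frac{(-1)^{i+j}\,i!\,(n-i)!\,j!\,(n-j)!}{i-j}.
\]
The equivariant class dual to one pole restricts there to the product $n!(n-1)!$ of the weights of $W$, and to zero at the other pole. The localization formula \cite{AB84} computes the integral of its pullback as the sum of these restrictions divided by the products of tangent weights. Hence
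\[
 \pm\kappa(A)=\frac1n\sum_{i>j}(-1)^{i-j}(i-j)\binom ni\binom nj
 =\frac1n\sum_{k\ge1}(-1)^kk\binom{2n}{n+k}.
\]
Write $\binom{2n}{n+k}=b_{k-1}+2b_k+b_{k+1}$ with $b_k=\binom{2n-2}{n-1+k}$. The last sum telescopes to $-b_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nine}}
By Theorem~\ref{thm:structure}, we must show that $w_4=8$.

\begin{proposition}\label{prop:pentagon}
We have $w_4\ge8$.
\end{proposition}

\begin{proof}
Identify $\C^4$ with $V=\{z\in\C^5:\sum z_i=0\}$, and let $V_\R=V\cap\R^5$. Define $v_i\in V_\R$ by $v_i^*z=z_i$. Up to scaling, the only linear relation among these vectors is $\sum v_i=0$. Put $P_i=v_iv_i^*$ and
\[
 \cK=\Bigl\{\sum t_iP_i:\ t\in\R^5,\ \sum t_i=0\Bigr\}.
\]
If $r\le4$ of the $t_i$ are nonzero, then $\sum t_iP_i$ has rank $r$. If all five are nonzero, its rank is at least three. Hence the $P_i$ are linearly independent, and $\cK\cap\cR_2$ consists of the ten lines spanned by $X_{ij}=P_i-P_j$. If $\sum t_kP_k$ lies in $T_{X_{ij}}$, then $\sum t_k|z_k|^2$ vanishes on $\{z\in V:z_i=z_j=0\}$, which forces $t_k=0$ for $k\ne i,j$. Thus
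\begin{equation}\label{eq:simple}
 \cK\cap T_{X_{ij}}=\R X_{ij}.
\end{equation}

Call $z\in V$ a \emph{pentagon} if $|z_i|=1$ for all $i$. The Hermitian forms that vanish on all pentagons form an $S_5$-invariant space containing $\cK$. The representation $\Herm(V)$ is the sum of four inequivalent irreducible ones: the real symmetric matrices split into $\R I$, $\cK$, and a summand of dimension five, and the imaginary matrices form a summand of dimension six. On pentagons, $\|z\|^2$ is a nonzero constant, $\re(z_1\bar z_2)$ is not constant, and $\im(z_1\bar z_2)$ is not identically zero. (Compare the regular pentagon and the pentagram.) So the vanishing space is exactly $\cK$. We may therefore choose twelve pentagons forming a frame $A_0$ such that $L_0=\cA_{A_0}$ has kernel $\cK$. By \eqref{eq:simple}, $L_0$ has ten ambiguities, all simple.

Next, every linear map $\varphi:\cK\to\R^{12}$ is the restriction to $\cK$ of the derivative of $\cA_{A(s)}$ along some path of frames with $A(0)=A_0$. To see this, it suffices to show that $z\mapsto(X\mapsto z^*Xz)\in\cK^*$ is a submersion at every pentagon. Equivalently, $Xz\ne0$ for every nonzero $X\in\cK$. If $\sum t_iz_iv_i=0$, then all $t_iz_i$ are equal, so all $|t_i|$ are equal. Five such real numbers can sum to zero only if they vanish.

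Let $\lambda_{ij}$, $i<j$, be the functionals from Lemma~\ref{lem:wall}. The kernel of $\lambda_{ij}\circ L_0$ is the hyperplane $T_{X_{ij}}+\cK$. Regard $\im Y$ as an element of $\Lambda^2V_\R$. The functional
\[
 \mu_{ij}(Y)=\im Y\wedge v_i\wedge v_j\in\Lambda^4V_\R\cong\R
\]
depends only on the imaginary part of the restriction of $Y$ to $\ker X_{ij}$. So it vanishes on that hyperplane, and is a nonzero multiple of $\lambda_{ij}\circ L_0$.

A linear relation among the ten functionals $\varphi\mapsto\lambda_{ij}(\varphi X_{ij})$ thus amounts to a relation $\sum_{i<j}c_{ij}X_{ij}\otimes\mu_{ij}=0$. Set $c_{ji}=c_{ij}$. The coefficient of $P_i$ gives
\[
 v_i\wedge\sum_{j\ne i}c_{ij}v_j=0,
\]
so $c_{ij}$ is independent of $j$. By symmetry, all $c_{ij}$ are equal. Hence any nine of the functionals are independent. Choose $\varphi$ so that nine are positive and the tenth is nonzero. For the corresponding path and small $s>0$, Lemma~\ref{lem:wall} gives
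\[
 \kappa(A(s))-\kappa(A(-s))\ge2(9-1)=16. \qedhere
\]
\end{proof}

For the upper bound we use a residue identity, following the classical approach to Petrovskii--Oleinik inequalities for polynomial vector fields \cite{Khovanskii}. We need the trace theorem for holomorphic forms \cite{Griffiths}: under a proper finite holomorphic map between complex manifolds of equal dimension, the sum over the sheets of a holomorphic top-degree form extends holomorphically across the branch locus.

\begin{proposition}\label{prop:upper}
We have $w_4\le8$.
\end{proposition}

\begin{proof}
Let $\Sigma_k$ be the variety of complex $4\times4$ matrices of rank at most $k$. Then $\Sigma_2$ has dimension $12$ and degree $d_4=20$, and $\Sigma_1$ has dimension $7$.

\emph{Step 1: a volume form.} The group $SL_4\times SL_4$ acts transitively on $\Sigma_2\setminus\Sigma_1$ by $X\mapsto gXh^{-1}$. The stabilizer of $X_0=\operatorname{diag}(1,1,0,0)$ consists of the pairs
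\[
 g=\begin{pmatrix}g_1&*\\0&g_2\end{pmatrix},\qquad
 h=\begin{pmatrix}g_1&0\\ *&h_2\end{pmatrix}.
\]
Here $\det g_2=\det h_2$. So the stabilizer acts with determinant one on the normal space, by $E\mapsto g_2Eh_2^{-1}$. It also has determinant one on the space of all matrices, and hence on the tangent space. Consequently there is an invariant nowhere-zero holomorphic $12$-form $\Omega$ on $\Sigma_2\setminus\Sigma_1$, unique up to a scalar.

Scaling by $t$ agrees, up to the group action, with left multiplication by $\operatorname{diag}(1,1,t^2,t^2)$. This fixes $X_0$ and has determinant $t^8$ on its tangent space. Thus $\Omega$ is homogeneous of degree $8$. By uniqueness, we may normalize $\Omega$ to be real with respect to $X\mapsto X^*$. It then restricts to a volume form on the connected manifold $\cC$.

\emph{Step 2: generic fibers.} For a complex linear map $L:\C^{4\times4}\to\C^{12}$, define $J$ on $\Sigma_2\setminus\Sigma_1$ by $L^*(dy_1\wedge\cdots\wedge dy_{12})=J\Omega$. Put $\Gamma=\Sigma_2\cap L^{-1}(y)$. We claim that a generic pair $(L,y)$ has the following properties:
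\begin{enumerate}[label=(\roman*),nosep]
\item $\ker L\cap\Sigma_2=\{0\}$, and $\Gamma$ consists of twenty matrices of rank two at which $J\neq0$;
\item the lines $\Lambda^2(\operatorname{range}X)$, $X\in\Gamma$, span $\Lambda^2\C^4$.
\end{enumerate}
Property (i) is the definition of the degree. The pairs satisfying both properties form a constructible set, so it suffices to show that this set has an interior point. Take $L_0$ from Proposition~\ref{prop:pentagon}, and take $y_0$ outside the ten hyperplanes $\ker\lambda_{ij}$. The $[X_{ij}]$ are nondegenerate solutions of $L_0X\in\C y_0$, so they persist for nearby pairs. For nearby pairs satisfying (i), $\Gamma$ therefore contains multiples of matrices close to the $X_{ij}$. Since the $v_i\wedge v_j$ span $\Lambda^2\C^4$, these pairs satisfy (ii).

\emph{Step 3: the residue identity.} Assume (i), so that $L:\Sigma_2\to\C^{12}$ is finite. Let $f$ be a quadratic form on $\C^{4\times4}$. By the trace theorem applied to $f\Omega$, the function $y\mapsto\sum_{X\in\Gamma}f(X)/J(X)$ extends holomorphically to $\C^{12}\setminus L(\Sigma_1)$. The omitted set has codimension at least five, so the function is entire. It is homogeneous of degree $2+8-12<0$, and so it vanishes. Taking for $f$ the $2\times2$ minors gives
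\begin{equation}\label{eq:residue}
 \sum_{X\in\Gamma}\frac{\Lambda^2X}{J(X)}=0 .
\end{equation}

\emph{Step 4: the signature.} Let $A$ be phase retrievable. A nonzero vector in $\E$ is not the image of a semidefinite matrix under $\cA_A$. Approximate $\cA_A$ and such a vector by a real pair $(L,y)$ whose complexification satisfies (i) and (ii). By Lemma~\ref{lem:degree} and \eqref{eq:proper}, we may assume that $\deg L=\kappa(A)$ and that all Hermitian points of $\Gamma$ lie in $\cC$.

The set $\Gamma$ is stable under $X\mapsto X^*$, and $J(X^*)=\overline{J(X)}$. Let $n_\pm$ count the Hermitian points with $\pm J>0$, and let $n_0$ count the remaining pairs $\{X,X^*\}$. Then
\[
 n_++n_-+2n_0=20,\qquad|\kappa(A)|=|n_+-n_-| .
\]
The Hermitian form
\[
 H(\psi)=\sum_{X\in\Gamma}\frac{\overline{\psi(X)}\,\psi(X^*)}{J(X)},\qquad\psi\in\C^\Gamma,
\]
is nondegenerate of signature $(n_++n_0,\ n_-+n_0)$.

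For $X\in\cC$, the matrix $\Lambda^2X$ is negative semidefinite of rank one. We may therefore choose generators $\alpha_X$ of $\Lambda^2(\operatorname{range}X)$ such that $\Lambda^2X=-\alpha_X\alpha_{X^*}^*$ for all $X\in\Gamma$. For $w\in\Lambda^2\C^4$, put $\psi_w(X)=\alpha_X^*w$. By \eqref{eq:residue}, $H(\psi_w)=0$. By (ii), $w\mapsto\psi_w$ is injective. So $H$ vanishes on a subspace of dimension six, and both $n_\pm+n_0$ are at least six. Their sum is twenty, so they differ by at most eight.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sixteen}}
The upper bound follows from Theorem~\ref{thm:structure} and \eqref{eq:dM}. For the lower bound, define a \emph{phase system of size $b$} to be a system of $4b$ real equations
\begin{equation}\label{eq:system}
 \re\bigl(p_j(\xi)\overline{q_j(\eta)}\bigr)=0,\qquad j=1,\ldots,4b,\qquad(\xi,\eta)\in\C^b\times\C^b,
\end{equation}
where $p_j$ and $q_j$ are complex affine functions. Frames give such systems in which $p_j$ and $q_j$ have the same linear part. We first work without this constraint.

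\begin{lemma}\label{lem:many}
For every $B\ge1$, some phase system of size $B$ has at least $D_B=\lceil16^B/(2B+1)^2\rceil$ nondegenerate solutions.
\end{lemma}

\begin{proof}
Let $I=\{0,\ldots,4B\}$. A \emph{pattern} is a sequence of integers $m=(m_1,\ldots,m_B)$ with $m_1\ge1$, $m_{k+1}\ge m_k+2$, and $m_B\le4B-1$. It divides $I$ into $2B+1$ nonempty intervals, namely the singletons $\{m_k\}$ and the $B+1$ gaps. Let $\rho(m)$ be the product of their sizes. A pattern together with one point in each interval is the same as a $(2B+1)$-element subset of $I$. Hence $\sum_m\rho(m)=\binom{4B+1}{2B+1}$.

Given patterns $m,m'$ and a permutation $\sigma$ of $I$, form a bipartite multigraph on the intervals of $m$ and of $m'$. For each $j\in I$, it has an edge joining the interval of $m$ containing $j$ to the interval of $m'$ containing $\sigma(j)$. The vertex degrees are the interval sizes $r_i$ and $r_i'$. By the bipartite Pr\"ufer formula, the number of trees with these degrees is
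\[
 \frac{(2B)!}{\prod(r_i-1)!}\cdot\frac{(2B)!}{\prod(r_i'-1)!}.
\]
Each arises from $\prod r_i!\prod r_i'!$ permutations. So the graph is a tree for exactly $((2B)!)^2\rho(m)\rho(m')$ permutations. By averaging, we can fix $\sigma$ such that the number of pairs $(m,m')$ giving a tree is at least
\[
 \frac{((2B)!)^2}{(4B+1)!}\binom{4B+1}{2B+1}^2=\frac1{2B+1}\binom{4B+1}{2B+1}\ge\frac{16^B}{(2B+1)^2}.
\]

Let $R$ be a large real number. Let $\xi$ and $\eta$ be affine coordinates on the spaces of complex polynomials $p,q$ of degree at most $B$ with $p(1)=1$ and $q(R^{\sigma(0)})=1$. Take all arguments in $\R/\pi\Z$, and consider the equations
\begin{equation}\label{eq:args}
 \arg p(R^j)-\arg q(R^{\sigma(j)})=\theta_j,\qquad j=1,\ldots,4B .
\end{equation}
Where these values of $p$ and $q$ are nonzero, this is equivalent to the phase system with $p_j=ie^{-i\theta_j}p(R^j)$ and $q_j=q(R^{\sigma(j)})$.

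Fix a pair $(m,m')$ giving a tree. For $\omega\in(\C\setminus\R)^B$, let $p$ be the normalized multiple of $\prod_k(1-\omega_kR^{-m_k}z)$. As $R\to\infty$, the argument of this product at $z=R^j$ converges, locally uniformly with derivatives, to
\[
 \phi_j(\omega)=\sum_{k:\,m_k<j}\arg\omega_k+\sum_{k:\,m_k=j}\arg(1-\omega_k).
\]
This is constant in $j$ on each interval of $m$. The map $\omega_k\mapsto(\arg\omega_k,\arg(1-\omega_k))$ is a diffeomorphism from $\C\setminus\R$ onto a dense open subset of $(\R/\pi\Z)^2$, since $\omega_k$ is the intersection of a line through $0$ and a line through $1$. It follows that $\omega\mapsto\phi$ is a diffeomorphism onto a dense open subset of the torus of functions on the intervals of $m$, modulo constants. Define $q$ and $\phi'$ from $m'$ and $\omega'$ in the same way.

The limit of \eqref{eq:args} is
\[
 (\phi_j-\phi_0)-(\phi'_{\sigma(j)}-\phi'_{\sigma(0)})=\theta_j,\qquad j=1,\ldots,4B .
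\]
The left side defines an isomorphism of tori: normalize $\phi$ and $\phi'$ to vanish at the two ends of edge $0$, and solve successively along the tree. Thus, for $\theta$ in a dense open set, the limit has a nondegenerate solution $(\omega,\omega')$. Choose one $\theta$ that works for all the pairs giving trees.

For large $R$, these solutions persist in \eqref{eq:args}. The roots of $p$ are distinct, as are those of $q$, so $(\omega,\omega')$ are local coordinates and the solutions are nondegenerate in $(\xi,\eta)$. The orders of magnitude of the roots determine $(m,m')$, so the solutions are distinct.
\end{proof}

\begin{lemma}\label{lem:block}
There is a phase system of size $b=B+1$ with the following properties:
\begin{enumerate}[label=(\roman*),nosep]
\item it has finitely many solutions, at least $D_B$ of which are nondegenerate;
\item if the constant terms of the $q_j$ are deleted, it has no solution with $\eta\ne0$;
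\item the values of some real-linear function $u(\xi)$ at the solutions are distinct and linearly independent over $\mathbb Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with the system of Lemma~\ref{lem:many}. At any fixed $(\xi,\eta)$, each equation is a nontrivial algebraic condition on its own coefficients. Since $(\xi,\eta)$ has $4B$ real parameters, a generic small perturbation has finitely many solutions. It retains the nondegenerate ones, and so satisfies (i). The same count on $\{\|\eta\|=1\}$, which has dimension $4B-1$, gives (ii).

For fixed $\eta$, the equations are real-affine in $\xi$. So the finitely many solutions $(\xi^s,\eta^s)$ have distinct $\eta^s$. Choose a complex linear function $Q$ such that the numbers $\im Q\eta^s$ are distinct. Add two complex variables $\hat\xi,\hat\eta$ and the four equations
\[
 \re\hat\eta=0,\qquad\im\hat\eta=0,\qquad\im\hat\xi=0,\qquad
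 \re\bigl((1+i\hat\xi)\,\overline{(Q\eta+\tau_1+i\tau_2)}\bigr)=0 ,
\]
where $\tau_1,\tau_2\in\R$. They have the form \eqref{eq:system}. For all but finitely many $\tau_2$, each old solution extends uniquely, with
\[
 \hat\xi=-\frac{\re Q\eta^s+\tau_1}{\im Q\eta^s+\tau_2},
\]
and (i) and (ii) are preserved. Choose $\tau_1$ so that all the numerators are nonzero. As functions of $\tau_2$, these fractions have distinct poles and are linearly independent. So their values are independent over $\mathbb Q$ for all but countably many $\tau_2$. Take $u=\re\hat\xi$.
\end{proof}

We now pass from phase systems to frames.

\begin{proposition}\label{prop:chain}
Let $b=B+1$ and $D=D_B$, and suppose that $k=\lfloor(M-2)/b\rfloor-1\ge1$. Then
\[
 w_M\ge D^k/(k+1)^D .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the model system.} Write $\xi\in\C^{M-2}$ as $(\xi_0,\ldots,\xi_k,\xi')$, where $\xi_i\in\C^b$ and $\xi'$ holds the remaining coordinates. Write $\eta$ in the same way. Let $\cS_\infty$ be the system requiring that
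\[
 (\xi_i,\eta_{i-1})\text{ solves the system of Lemma~\ref{lem:block} for }i=1,\ldots,k,
\]
and that $\xi_0,\eta_k,\xi',\eta'$ vanish. It has finitely many solutions.

Choose $D$ nondegenerate solutions of the small system. Choose multiplicities $n_1+\cdots+n_D=k$ that maximize $\mu=k!/(n_1!\cdots n_D!)$. By the multinomial theorem, $\mu\ge D^k/(k+1)^D$. Let $O$ be the set of the $\mu$ solutions of $\cS_\infty$ in which the chosen solutions occur with these multiplicities.

The Jacobian determinant of $\cS_\infty$ is a fixed nonzero constant times the product of the $k$ small Jacobian determinants. So it has the same nonzero value at all points of $O$. By Lemma~\ref{lem:block}(iii), the function $g_0(\xi)=\sum_{i=1}^ku(\xi_i)$ takes a value $c$ on $O$ that it takes at no other solution.

\emph{Step 2: approximation by measurements.} For a positive integer $t$, let $\Delta_t$ be the diagonal map of $\C^{M-2}$ that multiplies block $i$ by $t^i$ and fixes the remaining coordinates. Put
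\[
 x=(1,0,\Delta_t\xi),\qquad y=(0,1,\Delta_t^{-1}\eta),\qquad X(\xi,\eta)=xy^*+yx^* .
\]
This parametrizes bijectively the matrices in $\cR_2$ with upper left block $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Their first two columns are $y$ and $x$. For a row vector $a^*=(\beta,\gamma,\lambda)$, with $\lambda$ a linear functional on $\C^{M-2}$, we have
\[
 a^*X(\xi,\eta)a=2\re\bigl((\beta+\lambda\Delta_t\xi)\,\overline{(\gamma+\lambda\Delta_t^{-1}\eta)}\bigr).
\]

Write the functions of the small system as $p_j=\beta_j+P_j$ and $q_j=\gamma_j+Q_j$, with $P_j,Q_j$ linear. For $1\le i\le k$ and $1\le j\le4b$, take
\[
 \beta=t^i\beta_j,\qquad\gamma=t^{1-i}\gamma_j,\qquad\lambda(z)=P_jz_i+Q_jz_{i-1}.
\]
Then
\[
 \frac{a^*X(\xi,\eta)a}{2t}=\re\Bigl(\bigl(p_j(\xi_i)+t^{-1}Q_j\xi_{i-1}\bigr)\,\overline{\bigl(q_j(\eta_{i-1})+t^{-1}P_j\eta_i\bigr)}\Bigr).
\]
Now let $\lambda$ be a coordinate functional, with $\lambda\Delta_t=d\lambda$. If $\cS_\infty$ requires $\lambda\xi=0$, take the two rows $(0,\zeta t/d,\lambda)$ with $\zeta\in\{1,\sqrt{-1}\}$. They give $a^*Xa/(2t)=\re\bigl(\lambda\xi\,\overline{(\zeta+t^{-1}\lambda\eta)}\bigr)$. If $\cS_\infty$ requires $\lambda\eta=0$, take the two rows $(\zeta td,0,\lambda)$.

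We have now chosen $4(M-2)$ vectors, which we call $a_4,\ldots,a_{N-1}$. The system
\[
 \cS_t:\qquad\frac{a_j^*X(\xi,\eta)a_j}{2t}=0,\qquad j=4,\ldots,N-1,
\]
is real-affine in each of $\xi$ and $\eta$, and its coefficients converge to those of $\cS_\infty$ as $t\to\infty$.

\emph{Step 3: a generic perturbation.} Let $Z\subset\cR_2$ be the cone of matrices whose upper left $2\times2$ block is zero. A semidefinite element of $Z$ has its first two columns zero. An indefinite element can be written as $vv^*-v'v'^*$, where $v$ and $v'$ agree in the first two coordinates. It is therefore $xy^*+yx^*$ for some $x,y$ with $x_1=x_2=0$. This expression is unchanged by $(x,y)\mapsto(zx,\ y/\bar z+\sqrt{-1}\,szx)$ for $z\in\C\setminus\{0\}$ and $s\in\R$. Hence $\dim Z\le4(M-2)+1$. The cone $\{X\in\cR_2:Xe_2=0\}$ has dimension $4(M-2)$.

For each $X\ne0$, the equation $a^*Xa=0$ is a nontrivial algebraic condition on $a$. By counting dimensions, a generic perturbation of $a_4,\ldots,a_{N-1}$ therefore ensures the following:
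\begin{enumerate}[label=(\alph*),nosep]
\item $\cS_t$ has finitely many solutions;
\item the set $Z_t$ of nonzero $X\in Z$ with $a_j^*Xa_j=0$ for $4\le j\le N-1$ lies in finitely many lines, and $Xe_2\ne0$ on $Z_t$.
\end{enumerate}
For each $t$, we make this perturbation so small that $\cS_t\to\cS_\infty$ still holds.

\emph{Step 4: isolating the orbit.} The number of solutions of $\cS_t$ is bounded independently of $t$, since they form a finite set defined by quadratic equations \cite{Milnor}. After passing to a subsequence, we may list them as finitely many sequences $(\xi^t,\eta^t)$. In each sequence, we may assume that either $\xi^t$ converges, or $\|\xi^t\|\to\infty$ and $\xi^t/\|\xi^t\|$ converges. In the second case we call the limit an \emph{escape direction}.

In the first case, $\eta^t$ is bounded. Otherwise, dividing the equations by $\|\eta^t\|$ and taking a limit would give a solution, with $\|\eta\|=1$, of the part of $\cS_\infty$ that is linear in $\eta$. It would have $\eta_k=0$ and $\eta'=0$, so some $\eta_{i-1}\neq0$ with $1\le i\le k$. This contradicts Lemma~\ref{lem:block}(ii). Along a further subsequence, every sequence of the first kind therefore converges to a solution of $\cS_\infty$.

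Choose $\delta>0$ and a real-linear function $g(\xi)$ close to $g_0$ such that $|g-c|<\delta$ on $O$ and $|g-c|>\delta$ at all other solutions of $\cS_\infty$. By avoiding countably many hyperplanes, we can also arrange that $g$ is nonzero on the escape directions and that, for all $t$,
\begin{equation}\label{eq:infinity}
 g(\Delta_t^{-1}z)\ne0\qquad\text{whenever }(0,0,z)=Xe_2\text{ with }X\in Z_t .
\end{equation}
Fix a large $t$ in our subsequence. By the implicit function theorem, $\cS_t$ has exactly $\mu$ solutions with $|g-c|\le\delta$, one near each point of $O$. They satisfy $|g-c|<\delta$, and their Jacobian determinants are nonzero and of the same sign.

\emph{Step 5: the last measurement.} Put $a_1=e_1$, $a_2=e_2$, and $a_3=e_1+\sqrt{-1}\,e_2$. For $s\in[c-\delta,c+\delta]$, define $h_s\in\C^M$ by
\[
 \re\bigl(h_s^*(z_1,z_2,z)\bigr)=g(\Delta_t^{-1}z)-s\re z_1,
\]
and set
\[
 L_s(X)=\bigl(a_1^*Xa_1,\ldots,a_{N-1}^*Xa_{N-1},\ \re(h_s^*Xe_2)\bigr).
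\]
The first three coordinates vanish exactly when the upper left block of $X$ is a real multiple of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By \eqref{eq:infinity}, this multiple is nonzero on any ambiguity of $L_s$. The last coordinate of $L_s(X(\xi,\eta))$ is $g(\xi)-s$. So the ambiguities of $L_s$ correspond to those of the $\mu$ solutions in Step 4 that have $g(\xi)=s$.

At $X=X(\xi,\eta)$, a basis of $T_X$ is formed by $X$, $xx^*$, $yy^*$, $\sqrt{-1}\,(xy^*-yx^*)$, and the real partial derivatives of $X(\xi,\eta)$. It varies continuously over the connected parameter space, so its orientation is constant. At a solution of $\cS_t$, the first column of $L_s$ in this basis is $(0,\ldots,0,g(\xi)-s)$. The complementary minor is block triangular. Its diagonal blocks are a constant invertible $3\times3$ matrix and $2t$ times the Jacobian matrix of $\cS_t$.

Hence all these ambiguities are simple, and $\frac{d}{ds}\det(L_s|_{T_X})$ is nonzero and has the same sign for each of them. Lemma~\ref{lem:wall} gives
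\[
 |\deg L_{c+\delta}-\deg L_{c-\delta}|=2\mu .
\]

Finally, let $s=c\pm\delta$ and $a_N=e_2+\varepsilon h_s$ with $\varepsilon>0$. Then
\[
 \frac{a_N^*Xa_N-a_2^*Xa_2}{2\varepsilon}\longrightarrow\re(h_s^*Xe_2)\qquad(\varepsilon\to0).
\]
So, for $A=(a_1,\ldots,a_N)$, the map $\cA_A$ is close to $L_s$ after an orientation-preserving linear change of coordinates in $\R^N$. By Lemma~\ref{lem:degree}, for small $\varepsilon$ the frame $A$ is phase retrievable and $\kappa(A)=\deg L_s$. We have found two values of $\kappa$ that differ by $2\mu$, so $w_M\ge\mu$.
\end{proof}

To finish the proof of Theorem~\ref{thm:sixteen}, take $B=\lfloor\frac12\log_{16}M\rfloor$. Then $D_B\le\sqrt M$, $k=O(M/\log M)$, and $kB=M-O(M/\log M)$. Proposition~\ref{prop:chain} yields
\[
 \log w_M\ge kB\log16-2k\log(2B+1)-\sqrt M\log M
 =M\log16-O\Bigl(\frac{M\log\log M}{\log M}\Bigr).
\]
Since $K(M)=w_M+1$, the theorem follows.\qed

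\section{Discussion}
Of the infinitely many knotted copies of $\CP^{M-1}$ in $\R^{4M-5}$, intensity measurements produce nine when $M=4$, and $16^{M-o(M)}$ in general. Lemma~\ref{lem:degree} and Proposition~\ref{prop:upper} do not use the rank of the measurement operators. They apply equally to any POVM with $4M-4$ outcomes that distinguishes pure states. Allowing higher rank therefore gives no new knot in $\C^4$ and does not change the exponential rate.

Two questions remain open. We have not determined the exact value of $w_M$ for $M\ge5$. Also, $K(M)$ is only a lower bound for the number of components of the set of phase retrievable frames. We do not know, even in $\C^4$, whether two frames with the same knot can always be joined by a path of phase retrievable frames.

\begin{thebibliography}{99}

\bibitem{AK}
D. Agostini, M. Kummer. Ulrich sheaves, the arithmetic writhe and algebraic isotopies of space curves. arXiv:2307.07543.

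\bibitem{AB84}
M. F. Atiyah, R. Bott. The moment map and equivariant cohomology. \emph{Topology}, 1984, 23(1): 1--28.

\bibitem{BCMN14}
A. S. Bandeira, J. Cahill, D. G. Mixon, A. A. Nelson. Saving phase: Injectivity and stability for phase retrieval. \emph{Appl. Comput. Harmon. Anal.}, 2014, 37(1): 106--125.

\bibitem{BH15}
B. G. Bodmann, N. Hammen. Stable phase retrieval with low-redundancy frames. \emph{Adv. Comput. Math.}, 2015, 41(2): 317--331.

\bibitem{CP24}
I. Chalendar, J. R. Partington. Phase retrieval on circles and lines. arXiv:2403.16255.

\bibitem{CEHV15}
A. Conca, D. Edidin, M. Hering, C. Vinzant. An algebraic characterization of injectivity in phase retrieval. \emph{Appl. Comput. Harmon. Anal.}, 2015, 38(2): 346--356.

\bibitem{tomDieck}
T. tom Dieck. Transformation Groups. \emph{de Gruyter}, 1987.

\bibitem{Griffiths}
P. A. Griffiths. Variations on a theorem of Abel. \emph{Invent. Math.}, 1976, 35: 321--390.

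\bibitem{Haefliger}
A. Haefliger. Plongements diff\'erentiables dans le domaine stable. \emph{Comment. Math. Helv.}, 1962/63, 37: 155--176.

\bibitem{HH63}
A. Haefliger, M. W. Hirsch. On the existence and classification of differentiable embeddings. \emph{Topology}, 1963, 2: 129--135.

\bibitem{Harris}
J. Harris. Algebraic Geometry: A First Course. \emph{Springer}, 1992.

\bibitem{HMW13}
T. Heinosaari, L. Mazzarella, M. M. Wolf. Quantum tomography under prior information. \emph{Commun. Math. Phys.}, 2013, 318(2): 355--374.

\bibitem{HK26}
M. Huang, J. Kim. Phase retrieval in $\mathbb C^4$ requires exactly eleven measurements. arXiv:2607.27719.

\bibitem{Khovanskii}
A. G. Khovanskii. Index of a polynomial vector field. \emph{Funct. Anal. Appl.}, 1979, 13(1): 38--45.

\bibitem{Kim26}
M. Kim. Nineteen vectors and a certificate of their phase-retrieval injectivity in $\mathbb C^6$. arXiv:2608.06822.

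\bibitem{Li26}
Z. Li. Resolution of Vinzant's conjecture on phase retrieval injectivity. arXiv:2606.17922.

\bibitem{MO19}
G. Mikhalkin, S. Orevkov. Maximally writhed real algebraic links. \emph{Invent. Math.}, 2019, 216: 125--152.

\bibitem{Milnor}
J. Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.}, 1964, 15: 275--280.

\bibitem{OT}
C. Okonek, A. Teleman. A wall crossing formula for degrees of real central projections. arXiv:1206.4271.

\bibitem{Perez}
R. Perez III. A note on the phase retrieval of holomorphic functions. arXiv:2009.02061.

\bibitem{Vinzant15}
C. Vinzant. A small frame and a certificate of its injectivity. \emph{Proc. SampTA}, 2015, 197--200.

\bibitem{Viro}
O. Viro. Encomplexing the writhe. \emph{Amer. Math. Soc. Transl. Ser. 2}, 2001, 202: 241--256.

\bibitem{Yasui}
T. Yasui. The reduced symmetric product of a complex projective space and the embedding problem. \emph{Hiroshima Math. J.}, 1971, 1: 27--40.

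\end{thebibliography}
\end{document}
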